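\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\sD}{\mathsf D}
\newcommand{\ii}{\mathrm i}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Patterned random matrices at their natural scale]
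{Fluctuations of LES of time-dependent generalized patterned random matrices at their natural scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kumar, Maurya and Saha studied linear eigenvalue statistics (LES) of
generalized patterned random matrices at the scale $\sqrt N$. For even
monomials their limit is zero for Wigner matrices, narrow band matrices and
many block matrices. We attach a scale to each pattern and find the limit
laws at that scale. We assume that each input occurs a bounded number of times
in a row, that the inputs are i.i.d.\ centered processes with four moments,
and that the test function has a bounded continuous second derivative
(polynomial growth is allowed if all moments exist). After its linear term is
removed, the LES has order at most $\sqrt V$, where $V$ is the normalized sum
of the squared multiplicities of the inputs. If the largest number of entries
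in a row diverges, every subsequential limit at this scale is a quadratic form
in the most repeated inputs plus an independent Gaussian term, and the
covariance is universal up to a fourth cumulant. The quadratic form disappears
under a Lindeberg condition on the multiplicities, which cannot be weakened in
general. For H\"older Gaussian inputs and $C^3$ test functions of polynomial
growth we also prove tightness in time. With eight moments and smoother test
functions we obtain a Berry--Esseen bound whose order is optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A generalized patterned matrix is specified by a symmetric link function $L$ on
$[N]^2=\{1,\dots,N\}^2$, a nonempty symmetric set $\Delta\subset[N]^2$, and one
input $a_k$ for each value $k$ of $L$. It is the matrix
\[
 A=\big(a_{L(i,j)}\one_\Delta(i,j)\big)_{i,j=1}^N .
\]
The class contains the Wigner, Toeplitz, Hankel and circulant-type matrices
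and their band and block versions. The data $N,L,\Delta$ depend on a parameter
$n\to\infty$, which we suppress. The only restriction on the pattern is the
following one, due to Bose and Sen \cite{BS}.

\begin{assumption}\label{as:B}
There is a constant $B$, independent of $n$, such that $L$ takes no value more
than $B$ times in any one row.
\end{assumption}

The \emph{linear eigenvalue statistic} (LES) of a Hermitian matrix $Y$ with test
function $f$ is $\Tr f(Y)$. Kumar, Maurya and Saha set out to treat the
LES of all these matrices by one method. Their basic result is as follows.

\begin{theorem}[\cite{KMS1}; see also {\cite[Theorem 1.1]{KMS2}}]\label{thm:KMS}
Let Assumption \ref{as:B} hold. Let the inputs be independent and centered,
with unit variance, a common fourth moment, and uniformly bounded moments of
each order. If $p$ is even and $N^{-1}\Var\Tr(A/\sqrt N)^p\to\sigma_p^2$, then
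\[
 N^{-1/2}\big[\Tr(A/\sqrt N)^p-\E\Tr(A/\sqrt N)^p\big]
\]
converges in distribution to $\mathcal N(0,\sigma_p^2)$, which is a point mass
if $\sigma_p=0$.
\end{theorem}

In \cite{KMS2} they take Brownian or Ornstein--Uhlenbeck inputs. They prove
process convergence with the same normalization, provided that certain circuit
counts converge and the limiting moments determine a law.

The factor $N^{-1/2}$ suits Toeplitz and Hankel matrices. It gives
$\sigma_p=0$ for Wigner matrices, for bands of width $o(N)$, and for block
Toeplitz matrices with growing Wigner blocks. Where the true fluctuations are
known, they have been found one model at a time: see \cite{LP,Sh1} for Wigner
matrices, \cite{AZ,Sh2} for band matrices, \cite{SSB} for Wigner-like matrices
with few dependent entries, and \cite{LSW} for band Toeplitz matrices with
polynomial test functions. Time-dependent results appear in \cite{LS,BMS,DJP}.
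The closest general tool is Chatterjee's second order Poincar\'e inequality
\cite{C09}, which requires the inputs to be smooth functions of Gaussian
variables. Rajasekaran \cite{Ra} used it for monomial statistics of Gaussian
models lying between the Wigner and Toeplitz ensembles.

In this article we give one limit theorem for all patterns, each at its own
scale. Let $m_k$ be the number of entries occupied by the $k$-th input, and let
$D$ be the largest number of entries in a row. Suppose that the inputs are
i.i.d., centered and have four moments, and that $f''$ is bounded and
continuous. We show that $\Tr f(A/\sqrt D)$ is an explicit affine function of
the inputs plus a term of order at most
\[
 \sqrt V=D^{-1}\Big(\sum_k m_k^2\Big)^{1/2}.
\]
If $D\to\infty$, this term is asymptotically a quadratic form in the most
repeated inputs plus an independent Gaussian variable (Theorem \ref{thm:main}).
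The quadratic form is absent if
\begin{equation}\label{eq:L}\tag{L}
 \max_k m_k^2\Big/\sum_k m_k^2\longrightarrow0 .
\end{equation}
Thus the central limit theorems for the models above come from one Lindeberg
condition on the multiplicities. The statement holds jointly in time and in the
test function. It uses no limiting spectral distribution and no moment
determinacy. Theorems \ref{thm:cov} and \ref{thm:tight} describe the covariance
and, for Gaussian inputs, the limit in path space. Corollary \ref{cor:even}
settles the case $\sigma_p=0$ of Theorem \ref{thm:KMS} for i.i.d.\ inputs that
are not two-valued and rows of comparable length. Under eight moments and for
smooth $f$, Theorem \ref{thm:BE} gives the rate of convergence.

The scale $\sqrt V$ is attained in Corollaries \ref{cor:even} and
\ref{cor:rate}. For particular test functions the limit at this scale can still
vanish, and we make no claim about finer scales. For individual models, such as
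Wigner matrices, rougher test functions than ours can be handled \cite{Sh1}.

\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:main} fixes notation and
states the results. Section \ref{sec:limit} derives the limit theorem and
tightness from two propositions. These are proved in Section \ref{sec:BE},
together with the Berry--Esseen bound. Section \ref{sec:cov} treats the
covariance and the corollaries.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Multiplicities}
Rename the values of $L$ on $\Delta$ as $1,\dots,K$, so that the multiplicities
$m_k=\#\{(i,j)\in\Delta:L(i,j)=k\}$ are nonincreasing. From now on $D$ may be
any upper bound for the number of elements of $\Delta$ in a row. The choice
$D=N$ is the one in \cite{KMS1,KMS2}. Put
\[
 A_k=D^{-1/2}\big(\one_\Delta(i,j)\one_{L(i,j)=k}\big)_{i,j},\qquad
 w_k=\frac{m_k}D,\qquad V=\sum_kw_k^2,\qquad \bar w_k=\frac{w_k}{\sqrt V}.
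\]
Quantities with an index larger than $K$ are zero. Condition \eqref{eq:L} says
that $\bar w_1\to0$. The following table gives orders of magnitude.

\begin{center}\small
\begin{tabular}{l|c|c|c}
pattern&$D$&$V$&$\bar w_1$\\\hline
Wigner&$N$&$1$&$N^{-1}$\\
band Wigner, width $b$&$b$&$N/b$&$(Nb)^{-1/2}$\\
Toeplitz, Hankel, circulant-type&$N$&$N$&$N^{-1/2}$\\
band Toeplitz, width $b$&$b$&$N^2/b$&$b^{-1/2}$\\
$\ell\times\ell$ block Toeplitz, $m\times m$ Wigner blocks&$\ell m$&$\ell$&$m^{-1}\ell^{-1/2}$\\
Wigner with a single input along the diagonal&$N$&$1$&$1$
\end{tabular}
\end{center}

We write $\|\cdot\|$ and $\hs{\cdot}$ for the operator and Hilbert--Schmidt
norms, and $|\cdot|_p$ for the $\ell^p$ norm. Disjointness of supports and a
bound on row sums give
\begin{equation}\label{eq:basic}
 \Tr A_kA_l=w_k\one_{k=l},\qquad \|A_k\|\le BD^{-1/2},\qquad
 \Big\|\sum_kA_k^2\Big\|\le B .
\end{equation}
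Some of our estimates use only the last property.

\begin{definition}
A \emph{coefficient family} is a list of Hermitian $N\times N$ matrices
$A_1,\dots,A_K$ with $\|\sum_kA_k^2\|\le B$. With $\Sigma=(\Tr A_kA_l)_{k,l}$, set
\[
 v=\|\Sigma\|,\qquad V=\hs\Sigma^2,\qquad w_k=\Sigma_{kk},\qquad
 \rho=\max_k\|A_k\|.
\]
\end{definition}

For a pattern this agrees with the earlier notation, and $v=w_1$. In general
$w_k\le v$, $\sum w_k^2\le V$ and $\rho\le\sqrt B$.

\subsection{Inputs and test functions}
\begin{assumption}\label{as:in}
The inputs $a_1,a_2,\dots$ are independent copies of a centered real process
$\{a(t);t\ge0\}$, not depending on $n$, with $\E a(t)^4<\infty$ for all $t$.
\end{assumption}

\begin{definition}
A real function $f\in C^2(\R)$ is \emph{admissible} if $f''$ is bounded, or if
$f''$ has polynomial growth and each $a(t)$ has moments of all orders. It is
\emph{regular} if $f''(\lambda)=\int e^{\ii s\lambda}\nu(ds)$ for a complex
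measure $\nu$ with $\|f\|_*:=\int(1+s^2)|\nu|(ds)<\infty$.
\end{definition}

Quadratic polynomials and compactly supported $C^5$ functions are regular.

Write $\Phi_f(Y)=\Tr f(Y)$. Let $\partial_P$ be the derivative in the Hermitian
direction $P$, and let $\partial_k=\partial_{A_k}$. For
$X(t)=\sum_ka_k(t)A_k$ define
\[
 c_k(f,t)=\E\,\partial_k\Phi_f(X(t)),\qquad
 q_{kl}(f,t)=V^{-1/2}\,\E\,\partial_k\partial_l\Phi_f(X(t)).
\]
The centered process $\eta_f$ is defined by
\begin{equation}\label{eq:eta}
 \Tr f(X(t))-\E\Tr f(X(t))=\sum_kc_k(f,t)\,a_k(t)+\sqrt V\,\eta_f(t).
\end{equation}
The first term on the right is a sum of independent variables. It vanishes if
$f$ is even and $a(t)$ is symmetric. For a random variable $W$, let $\dK(W)$ be
the Kolmogorov distance from its law to the normal law with the same mean and
variance.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:B} and \ref{as:in} hold.

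\noindent{\rm(a)} For each admissible $f$ and each $t$ there is a constant $C$,
independent of $n$, such that
\[
 \E\eta_f(t)^2+\sum_{k,l}q_{kl}(f,t)^2\le C,\qquad
 q_{kl}(f,t)^2\le C\bar w_k\bar w_l .
\]
{\rm(b)} Suppose that $D\to\infty$ or that \eqref{eq:L} holds. Fix admissible
$f_1,\dots,f_r$ and times $t_1,\dots,t_r$, and let
$S_j=\eta_{f_j}(t_j)+\sum_k\gamma_{jk}a_k(t_j)$, where the real numbers
$\gamma_{jk}$ may depend on $n$. Assume that
\begin{enumerate}
\item[(i)] $\sum_k\gamma_{jk}^2$ is bounded in $n$, and
$\gamma_{jk}\to\gamma^\infty_{jk}$ uniformly in $k$;
\item[(ii)] $q_{kl}(f_j,t_j)\to q^\infty_{jkl}$ for all $j,k,l$, and each
$\Cov(S_i,S_j)$ converges.
\end{enumerate}
Then $(S_j)_{j\le r}$ converges in distribution to $(\Pi_j+\Gamma_j)_{j\le r}$.
Here
\begin{equation}\label{eq:Pi}
 \Pi_j=\sum_{k\ge1}\gamma^\infty_{jk}a_k(t_j)
 +\frac12\sum_{k,l\ge1}q^\infty_{jkl}
 \big(a_k(t_j)a_l(t_j)-\E a_k(t_j)a_l(t_j)\big)
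\end{equation}
converges in $L^2$, and $\Gamma$ is a centered Gaussian vector, independent of
the inputs, with covariance $\lim\Cov(S_i,S_j)-\Cov(\Pi_i,\Pi_j)$. In
particular, the limit is Gaussian if \eqref{eq:L} holds and $\gamma^\infty=0$.
\end{theorem}

By (a), every subsequence has a further subsequence along which (ii) holds. So
the theorem describes all subsequential limits of $\eta$. The coefficients
$\gamma_{jk}$ allow the linear term of \eqref{eq:eta} to be put back. The example
$X=a_1I$ shows that one of the two alternatives in (b) is needed.

The next result reduces the covariance to that of Gaussian inputs. A superscript
$G$ refers to the centered Gaussian process with the covariance of $a$.

\begin{theorem}\label{thm:cov}
Let Assumptions \ref{as:B} and \ref{as:in} hold, let $D\to\infty$, and let $f,g$
be admissible. Then $\sum_{k,l}(q_{kl}(f,s)-q^G_{kl}(f,s))^2\to0$, and
\[
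 \Cov(\eta_f(s),\eta_g(t))=\Cov(\eta^G_f(s),\eta^G_g(t))
 +\frac{\kappa_4(s,t)}4\sum_kq_{kk}(f,s)q_{kk}(g,t)+o(1),
\]
where $\kappa_4(s,t)=\Cov(a(s)^2,a(t)^2)-2(\E a(s)a(t))^2$. If $|\gamma|_2$ is
bounded, then
\[
 \Cov\Big(\eta_f(s),\sum_k\gamma_ka_k(t)\Big)
 =\frac{\E[a(s)^2a(t)]}2\sum_k\gamma_kq_{kk}(f,s)+o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:tight}
Let Assumptions \ref{as:B} and \ref{as:in} hold. Suppose that $a$ is a
continuous Gaussian process and that, on each bounded interval,
$\E(a(t)-a(s))^2\le C|t-s|^\varkappa$ for some $C,\varkappa>0$. If $f\in C^3$ and
$f'''$ has polynomial growth, then $\{\eta_f(t);t\ge0\}$ is tight in
$C[0,\infty)$. It therefore converges there whenever Theorem \ref{thm:main}(b)
applies to all finite sets of times. Under \eqref{eq:L}, every subsequential
limit is a centered Gaussian process.
\end{theorem}

This covers Brownian, fractional Brownian and Ornstein--Uhlenbeck inputs. Our
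quantitative bound does not require a pattern.

\begin{theorem}\label{thm:BE}
Let $(A_k)$ be a coefficient family, let $H$ be any Hermitian matrix, and let
$X=H+\sum_kx_kA_k$, where the $x_k$ are independent real variables with
$\E x_k^8\le\mu$. Let $\|f\|_*\le1$ and $\gamma\in\R^K$. Put
$W=\Tr f(X)-\sum_k\gamma_kx_k$ and $u_k=\E\Tr(A_kf'(X))-\gamma_k$. If
$\Var W>0$, then
\[
 \dK(W)\le C\,\frac{v\sqrt V+v|u|_2+|u|_4^2}{\Var W},
\]
where $C$ depends only on $B$ and $\mu$.
\end{theorem}

In the two corollaries time is fixed, Assumption \ref{as:B} holds, and the inputs
are i.i.d., centered and of unit variance. Constants do not depend on $n$.

\begin{corollary}\label{cor:even}
Suppose that the inputs have all moments and are not two-valued. Suppose that
$D\to\infty$ and that every row contains at least $c_0D$ elements of $\Delta$,
for a fixed $c_0>0$. Let $p\ge2$ be even. Then $\Var\Tr X^p\asymp V$, and
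\eqref{eq:L} implies $\dK(\Tr X^p)\to0$. The converse holds if $p=2$, and for
every even $p$ if the inputs are Gaussian.
\end{corollary}

\begin{corollary}\label{cor:rate}
Suppose that the inputs have eight moments and that $f$ is regular.
\begin{enumerate}
\item[(a)] If $f$ is even, then $\dK(\Tr f(X))\le C\bar w_1V/\Var\Tr f(X)$. If
moreover $\inf f''>0$ and the inputs are not two-valued, then
$\Var\Tr f(X)\asymp V$, and so $\dK(\Tr f(X))\le C\bar w_1$.
\item[(b)] For a Wigner matrix with $D=N$, put
$W=\Tr f(X)-N^{-1}\E[\Tr f'(X)]\Tr X$. Then $\dK(W)\le C/(N\Var W)$.
\end{enumerate}
\end{corollary}

The order $\bar w_1$ cannot be improved. For Gaussian inputs and equal
multiplicities, $\Tr X^2$ is a multiple of $\chi^2_K$, and its distance to the
normal law has order $K^{-1/2}=\bar w_1$. Part (b) should be compared with the
rate $N^{-1+\epsilon}$ of Bao and He \cite{BH}. They assume all moments and use
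explicit approximations to the mean and variance, whereas we use the exact ones.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tight}}\label{sec:limit}

\subsection{Proof idea}
We first expose the inputs in order of decreasing multiplicity. This gives a
variance bound of order $V$, however uneven the multiplicities are. As in
\cite{Sh1}, such a bound lets us pass to a small class of test functions. We
then separate the $J$ most repeated inputs from the others. They contribute a
quadratic form, the others contribute a Gaussian term, and the two groups barely
interact. The shape of the limit is familiar from Gaussian quadratic forms
\cite{NP}. Removing the linear term before estimating a LES is also the idea of
second order concentration \cite{GS}.

Two propositions are needed. For a function $\Psi$ of a Hermitian matrix, let
$\cD_P\Psi(Y)=\Psi(Y+P)-\Psi(Y)$.

\begin{proposition}\label{pro:diff}
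Let $(A_k)$ be a coefficient family and let $\|f\|_*\le1$. For every Hermitian $Y$
and all $y,z\in\R^K$ there are $K\times K$ matrices $M^{ij}$ such that
\[
 \cD_{y_kA_k}\cD_{z_lA_l}\Phi_f(Y)=\sum_{i,j=1}^2y_k^i\,z_l^j\,M^{ij}_{kl},
 \qquad M^{11}_{kl}=\partial_k\partial_l\Phi_f(Y).
\]
They satisfy $\|M^{ij}\|\le Cv$ for all $i,j$, $\hs{M^{11}}^2\le CV$, and
$\hs{M^{ij}}^2\le C\rho V$ for $(i,j)\ne(1,1)$. Here $C$ depends only on $B$.
\end{proposition}

For $y,z\in\R^r$ put $h(y)=1+|y|^2$ and $\omega(y,z)=h(y)+h(z)$. For
$x\in(\R^r)^K$, let $x^{k,u}$ be $x$ with its $k$-th coordinate replaced by $u$.
For $F:(\R^r)^K\to\R$ and $x,y,z\in(\R^r)^K$, put
\[
 \sD^y_kF(x)=F(x)-F(x^{k,y_k}),\qquad
 \cH^F_{kl}(x,y,z)=\one_{k\ne l}\,
 \frac{\sD_k^y\sD_l^zF(x)}{\omega(x_k,y_k)\,\omega(x_l,z_l)} .
\]

\begin{proposition}\label{pro:stein}
Let $\xi_1,\dots,\xi_K\in\R^r$ be independent with $\E h(\xi_k)^4\le\mu$. Let $F$
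be measurable and of at most quadratic growth. Suppose that $\alpha,\beta>0$ and
$e\in\R^K$ satisfy
\begin{enumerate}
\item[(i)] $\|\cH^F(x,y,z)\|\le\alpha$ and $\hs{\cH^F(x,y,z)}\le\beta$ for all
$x,y,z$;
\item[(ii)] $|F_k(u)-F_k(u')|\le e_k\,\omega(u,u')$ for all $k,u,u'$, where
$F_k(u)=\E F(\xi^{k,u})$.
\end{enumerate}
Then $\Var F(\xi)\cdot\dK(F(\xi))\le C(\alpha\beta+\alpha|e|_2+|e|_4^2)$, where
$C$ depends only on $\mu$.
\end{proposition}

Deleting the diagonal of a matrix at most doubles its norm. Hence, by Proposition
\ref{pro:diff}, the function $x\mapsto\Phi_f(H+\sum x_kA_k)$ satisfies (i) with
$\alpha=Cv$ and $\beta=C\sqrt V$ when $f$ is regular. These bounds pass to finite
sums and to averages of such functions, and linear terms do not affect them.

For regular $f$ we shall also use the formula
\begin{equation}\label{eq:duh}
 \partial_Pf'(Y)=\int\!\!\int_0^1e^{\ii\theta sY}Pe^{\ii(1-\theta)sY}\,d\theta\,\nu(ds).
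\end{equation}
It gives
\begin{equation}\label{eq:lip}
\begin{aligned}
 \hs{\partial_Pf'(Y)}&\le\|f\|_*\hs P,\\
 \hs{\partial_Pf'(Y)-\partial_Pf'(Y')}&\le\|f\|_*\hs P\,\|Y-Y'\|.
\end{aligned}
\end{equation}
Recall also that $\partial_P\Phi_f=\Tr(Pf')$.

\subsection{Variance bound and reduction}
Fix $t$ and write $x_k=a_k(t)$. Let $X^{k,u}$ be $X$ with $x_k$ replaced by $u$,
and put $\Lambda_k(u)=\partial_kf'(X^{k,u})$. This matrix is independent of $x_k$.

\begin{lemma}\label{lem:mom}
Let $m\ge0$ be an integer with $\E x_1^{2m}<\infty$, and let $Y=X^{k,u}$. If
$f''(\lambda)^2\le\epsilon^2(1+\lambda^2)^m$, then
\[
 \hs{\Lambda_k(u)}^2\le2\epsilon^2\Tr[(1+Y^2)^mA_k^2],\qquad
 \E\Tr[(1+Y^2)^mA_k^2]\le Cw_k(1+u^2)^m .
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $Y$, the matrix $\partial_Pf'(Y)$ is the entrywise product of
$P$ with the divided differences of $f'$ at the eigenvalues $\lambda_i$
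\cite[Theorem V.3.3]{Bh}. Their squares are at most
$\epsilon^2[(1+\lambda_i^2)^m+(1+\lambda_j^2)^m]$, which gives the first bound.

By Cauchy--Schwarz, $A_k^2\preceq B\operatorname{diag}(A_k^2)$. So it is enough to
show that $\E(Y^{2j})_{ii}\le C(1+u^2)^j$ for $j\le m$. Expand in circuits starting
at $i$. In a contributing circuit each label other than $k$ occurs at least twice,
so there are at most $j$ such labels. The first occurrence of one of them allows at
most $D$ choices for the next vertex. Every other step allows at most $B$ choices,
once its label is specified. Hence at most $CD^j$ circuits contribute, and each
contributes at most $CD^{-j}(1+u^2)^j$.
\end{proof}

Let $\cF_k$ be generated by the first $k$ inputs, and let
$\mathsf d_k=\E[\cdot|\cF_k]-\E[\cdot|\cF_{k-1}]$. Let $x'$ be an independent copy
of $x$. Define
\[
 R_k=\int_0^{x_k}\!\!\int_{x_k'}^{y}\Tr(A_k\Lambda_k(u))\,du\,dy,\qquad
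 Z_k=\mathsf d_kf'(X)=\E\Big[\int_{x'_k}^{x_k}\Lambda_k(u)\,du\,\Big|\,\cF_k\Big].
\]
Since $R_k=\Phi_f(X)-\Phi_f(X^{k,0})-x_k\Tr(A_kf'(X^{k,x_k'}))$, we have
\[
 \mathsf d_k\Phi_f(X)=\mathsf d_kR_k+x_k\,\E[\Tr(A_kf'(X))\,|\,\cF_{k-1}].
\]
The conditional expectation equals $c_k+\sum_{l<k}\Tr(A_kZ_l)$. Therefore
\begin{equation}\label{eq:mart}
 \sqrt V\,\eta_f=\sum_k\mathsf d_kR_k+\sum_{l<k}x_k\Tr(A_kZ_l).
\end{equation}
The terms within each of the two sums are orthogonal in $L^2$. The ordering of the
labels now enters. By \eqref{eq:basic} and Bessel's inequality,
\begin{equation}\label{eq:bessel}
 \sum_{k\ge l}|\Tr(A_kZ)|^2\le w_l\hs Z^2\qquad\text{for every matrix }Z.
\end{equation}
Consequently
\begin{equation}\label{eq:var}
\begin{aligned}
 V\,\E\eta_f^2&\le2\sum_k\E R_k^2+2\,\E x_1^2\sum_lw_l\,\E\hs{Z_l}^2,\\
 V\sum_{k,l}q_{kl}^2&\le2\sum_lw_l\,\E\hs{\Lambda_l(x_l)}^2 ,
\end{aligned}
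\end{equation}
where the second line uses the symmetry of $q$.

Suppose that $\E\hs{\Lambda_k(u)}^2\le w_k\vartheta(|u|)$ for all $k,u$, with
$\vartheta$ nondecreasing, and put $y=|x_1|+|x_1'|$. Minkowski's inequality gives
$\E R_k^2\le w_k^2\,\E[y^4\vartheta(y)]$ and
$\E\hs{Z_k}^2\le w_k\,\E[y^2\vartheta(y)]$. Hence
\begin{equation}\label{eq:theta}
 \E\eta_f^2+\sum_{k,l}q_{kl}^2\le C\,\E[(1+y^4)\vartheta(y)],\qquad
 q_{kl}^2\le\bar w_k\bar w_l\,\E\vartheta(y).
\end{equation}
Together with Lemma \ref{lem:mom}, this proves Theorem \ref{thm:main}(a).

\begin{lemma}\label{lem:red}
Let $\xi_k=(a_k(t_1),\dots,a_k(t_r))$. Each of the following replacements can be
made so as to change $\eta_f(t_j)$ in $L^2$, and $(q_{kl}(f,t_j))_{k,l}$ in
$\ell^2$, by an arbitrarily small amount, uniformly in $n$.
\begin{enumerate}
\item[(i)] An admissible $f$ is replaced by a function whose second derivative is a
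trigonometric polynomial.
\item[(ii)] For regular $f$, the vectors $\xi_k$ are replaced by bounded centered
vectors $\hat\xi_k$, such that the pairs $(\xi_k,\hat\xi_k)$ are i.i.d.\ and
$\|\xi_k-\hat\xi_k\|_{L^4}$ is arbitrarily small.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f''(\lambda)^2\le C(1+\lambda^2)^m$, with $m=0$ if $f''$ is bounded. Cut
$f''$ off continuously between $|\lambda|=T$ and $|\lambda|=2T$, extend it with
period $4T$, and approximate within $1/T$ by a trigonometric polynomial $g''$. Then
\[
 (f''-g'')^2(\lambda)\le\vartheta_T(|\lambda|):=
 C\min\{(1+\lambda^2)^m,\;T^{-2}(1+\lambda^2)^{m+1}\}.
\]
Applying Lemma \ref{lem:mom} with $m$ and with $m+1$, we see that \eqref{eq:theta}
holds for $f-g$ with $\vartheta=C\vartheta_T$. Let $T\to\infty$ and use dominated
convergence.

(ii) Put $\xi_k^\circ=\xi_k$ if $|\xi_k|\le T$. Otherwise let $\xi^\circ_k$ be an
independent sample from the law of $\xi_k$ given $|\xi_k|\le T$. Then
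$\xi_k^\circ$ is independent of $\xi_k\one_{|\xi_k|>T}$. So
$\hat\xi_k=\E[\xi_k|\xi_k^\circ]$ is bounded and centered, and
\[
 \E\big[|\xi_k-\hat\xi_k|^4\,\big|\,\xi_k^\circ\big]
 \le256\,\E[|\xi_1|^4;|\xi_1|>T]=:\delta^4 .
\]
Here $\delta\to0$ as $T\to\infty$. Include the extra samples in $\cF_k$. Fix $t_j$,
and mark the objects built from $\hat\xi$ with a hat. For $Y=X^{k,u}$,
\[
 (e^{\ii\tau Y}-e^{\ii\tau\hat Y})A_k
 =\ii\int_0^\tau e^{\ii(\tau-s)Y}(Y-\hat Y)e^{\ii s\hat Y}A_k\,ds .
\]
Given $\xi^\circ$, the matrix $\hat Y$ is fixed and
$\E[(Y-\hat Y)^2|\xi^\circ]\preceq B\delta^2I$. So the mean square
Hilbert--Schmidt norm of the left side is at most $B\tau^2\delta^2w_k$. By
\eqref{eq:duh},
\[
 \E\hs{\Lambda_k(u)-\hat\Lambda_k(u)}^2\le C\delta^2w_k\qquad\text{for all }u .
\]
In $R_k$ and $Z_k$, change first the integrand and then the limits of integration.
With \eqref{eq:lip} we obtain $\E(R_k-\hat R_k)^2\le C\delta^2w_k^2$ and
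\[
 \E\hs{Z_k-\hat Z_k}^2+\E\hs{\Lambda_k(x_k)-\hat\Lambda_k(\hat x_k)}^2\le C\delta^2w_k .
\]
Subtract the two versions of \eqref{eq:mart} and argue as for \eqref{eq:var}. Both
changes are $O(\delta)$.
\end{proof}

\subsection{Finite dimensional convergence}
\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By the Cram\'er--Wold device it suffices to treat $S=\sum_jS_j$, since scalar
factors can be absorbed in $f_j$ and $\gamma_{jk}$. Passing to a subsequence, we
may assume that $\bar w_k\to\bar w_k^\infty$ for each $k$. Let $S^{\le J}$ and
$S^{>J}$ be the conditional expectations of $S$ given the inputs with $k\le J$ and
with $k>J$. They are independent. Let $\Pi^{J,n}$ be the sum over $j$ of the
expressions \eqref{eq:Pi}, restricted to $k,l\le J$ and formed with the
coefficients at stage $n$. Let $d$ be the L\'evy distance. We claim that
\begin{gather}
 \lim_{J\to\infty}\limsup_n\|S-S^{\le J}-S^{>J}\|_{L^2}=0,\label{eq:c1}\\
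 \lim_n\|S^{\le J}-\Pi^{J,n}\|_{L^2}=0\qquad\text{for each }J,\label{eq:c2}\\
 \lim_{J\to\infty}\limsup_nd\big(S^{>J},\mathcal N(0,\Var S^{>J})\big)=0.\label{eq:c3}
\end{gather}
These imply the theorem. Indeed, $\Pi^{J,n}\to\sum_j\Pi_j$ in $L^2$ as
$n\to\infty$ and then $J\to\infty$, because the limiting coefficients are square
summable. In the same iterated limit, $\Var S^{>J}$ tends to
$\lim\Var S-\Var\sum_j\Pi_j$.

Conditional expectation contracts $L^2$, so all three claims are stable under the
approximations in Lemma \ref{lem:red}. We may thus assume that the inputs are
bounded and the $f_j$ are regular.

\emph{Proof of \eqref{eq:c1}.} Let $\xi'$ be an independent copy of $\xi$. The
Hoeffding decomposition gives
\[
 \|S-S^{\le J}-S^{>J}\|_{L^2}^2\le\frac14\sum_{k\le J<l}\E(\sD_k^{\xi'}\sD_l^{\xi'}S)^2 .
\]
By the operator norm bounds in Proposition \ref{pro:diff}, this is at most
$CJ\bar w_1^2$, which suffices under \eqref{eq:L}. If $D\to\infty$, use the
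Hilbert--Schmidt bounds for $(i,j)\ne(1,1)$. By \eqref{eq:bessel} and
\eqref{eq:lip}, $\sum_{l>J}(M^{11}_{kl})^2\le Cw_{J+1}w_k$. So the sum is at most
\[
 C\Big(\rho+\bar w_{J+1}\sum_{k\le J}\bar w_k\Big)\le C(\rho+\sqrt J\,\bar w_{J+1}).
\]
Now $\rho\to0$. Also $\sqrt J\,\bar w^\infty_{J+1}\to0$, since $(\bar w_k^\infty)$ is
nonincreasing and square summable.

\emph{Proof of \eqref{eq:c2}.} Regard $\E[\eta_f(t)|\cF_J]$ as a function of
$x_1,\dots,x_J$. By \eqref{eq:lip}, its Hessian on a bounded cube containing the
support is $(q_{kl})+O_J(\rho\bar w_1)$. The function and its gradient have mean
zero, by the definition of $c_k$. The same is true of the centered quadratic form.
Therefore
\begin{equation}\label{eq:quad}
 \E[\eta_f(t)|\cF_J]=\frac12\sum_{k,l\le J}q_{kl}(x_kx_l-\E x_kx_l)+O_J(\rho\bar w_1).
\end{equation}
Under either hypothesis, $\rho\bar w_1\to0$.

\emph{Proof of \eqref{eq:c3}.} Apply Proposition \ref{pro:stein} to $S^{>J}$ as a
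function of $(\xi_k)_{k>J}$. Up to a linear term, it is an average of sums of
functions $V^{-1/2}\Phi_f(H+\sum_{k>J}x_kA_k)$. So (i) holds with
$\alpha=C\bar w_{J+1}$ and $\beta=C$. The function $u\mapsto\E[\eta_f|x_k=u]$ has
second derivative $O(\bar w_k)$, and its first derivative has mean zero. So (ii)
holds with $e_k=C(\bar w_k+\sum_j|\gamma_{jk}|)$. Since $|e|_2\le C$ and
$\bar w_{J+1}\le J^{-1/2}$,
\[
 \Var S^{>J}\cdot\dK(S^{>J})\le C\Big(J^{-1/2}+\max_j\max_{k>J}|\gamma_{jk}|\Big).
\]
The right side tends to zero in the iterated limit, by hypothesis (i) of the
theorem. The distance in \eqref{eq:c3} is at most
$\min\{\dK(S^{>J}),\,C(\Var S^{>J})^{1/3}\}$, so it tends to zero as well.

Finally, $q^\infty=0$ under \eqref{eq:L}, by part (a).
\end{proof}

\subsection{Tightness}
\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $z,z'$ be independent standard Gaussian vectors, and put
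$z_\phi=z\cos\phi+z'\sin\phi$ for $0\le\phi\le\pi$. Let $p\ge2$. Differentiating in
$\phi$ gives Pisier's inequality \cite{Pi}: for a vector-valued $C^1$ function
$\Psi$,
\begin{equation}\label{eq:pisier}
 \|\Psi(z)-\Psi(z_\phi)\|_{L^p}\le C_p\,\phi\,\big\|\hs{\nabla\Psi(z)}\big\|_{L^p}.
\end{equation}
Let $\eta[g](z)$ be the statistic in \eqref{eq:eta} for the test function $g$ and
the inputs $z$. Suppose that $g''(\lambda)^2\le\epsilon^2(1+\lambda^2)^m$. By
\eqref{eq:bessel},
\[
 \hs{\nabla^2\eta[g]}^2\le\frac2V\sum_lw_l\hs{\Lambda_l(z_l)}^2 .
\]
Lemma \ref{lem:mom}, and Jensen's inequality for the state
$Z\mapsto\Tr(ZA_l^2)/w_l$, show that $\hs{\Lambda_l(z_l)}^2$ has $L^p$ norm at most
$C\epsilon^2w_l$. Thus $\hs{\nabla^2\eta[g]}$ has $L^p$ norm at most $C\epsilon$.
Both $\eta[g]$ and $\nabla\eta[g]$ are centered. Apply \eqref{eq:pisier} to
$\nabla\eta[g]$ with $\phi=\pi/2$, and then to $\eta[g]$. This gives
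\begin{equation}\label{eq:rot}
 \|\eta[g](z)\|_{L^p}\le C\epsilon,\qquad
 \|\eta[g](z)-\eta[g](z_\phi)\|_{L^p}\le C\epsilon\phi .
\end{equation}

Write $a_k(t)=\tau_tz_k(t)$ with $\tau_t^2=\E a(t)^2$, so that
$\eta_f(t)=\eta[f(\tau_t\,\cdot)](z(t))$. Take $s,t$ in a bounded interval with
$\tau_s\le\tau_t$, and let $\cos\phi$ be the correlation of $a(s)$ and $a(t)$. Then
\[
 \E(a(t)-a(s))^2=(\tau_t-\tau_s)^2+4\tau_s\tau_t\sin^2(\phi/2).
\]
So $\tau_t-\tau_s$ and $\tau_s\phi$ are at most $C|t-s|^{\varkappa/2}$. Use the first
bound in \eqref{eq:rot} for $g=f(\tau_t\,\cdot)-f(\tau_s\,\cdot)$, with
$\epsilon=C(\tau_t-\tau_s)$. Use the second for $g=f(\tau_s\,\cdot)$, with
$\epsilon=C\tau_s$; this term is absent if $\tau_s=0$. We obtain
$\|\eta_f(t)-\eta_f(s)\|_{L^p}\le C|t-s|^{\varkappa/2}$ for every $p$. Kolmogorov's
criterion gives tightness, and Theorem \ref{thm:main} gives the remaining
assertions.
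\end{proof}

\section{Proof of Theorem \ref{thm:BE}: second differences and normal approximation}
\label{sec:BE}

\subsection{Second differences of a trace}
\begin{proof}[Proof of Proposition \ref{pro:diff}]
Put $\cR_P=\cD_P-\partial_P$. All these operators commute. With $P=y_kA_k$ and
$Q=z_lA_l$,
\[
 \cD_P\cD_Q=\partial_P\partial_Q+\cR_P\partial_Q+\partial_P\cR_Q+\cR_P\cR_Q .
\]
The four terms define $M^{11},M^{21},M^{12},M^{22}$. We set an entry equal to zero
when its prefactor vanishes, except in $M^{11}$.

Up to an affine function, $f$ is the $\nu$-integral of
$(1+\ii s\lambda-e^{\ii s\lambda})/s^2$, read as $\lambda^2/2$ at $s=0$. So it is
enough to prove the norm bounds for $\Phi(Y)=\Tr e^{\ii sY}$, with an extra factor
$s^2(1+s^2)$. Duhamel's formula gives
\begin{align}
 \cD_Pe^{\ii sY}&=\ii s\int_0^1e^{\ii\theta sY}Pe^{\ii(1-\theta)s(Y+P)}\,d\theta,
 \label{eq:D1}\\
 \cR_Pe^{\ii sY}&=-s^2\int_{\theta_1+\theta_2+\theta_3=1}
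 e^{\ii\theta_1sY}Pe^{\ii\theta_2s(Y+P)}Pe^{\ii\theta_3sY}\,d\theta_1d\theta_2 ,
 \label{eq:D2}
\end{align}
where $\theta_i\ge0$. The outer factors in \eqref{eq:D2} do not depend on $P$.

For a family of matrices $(T_k)$, let $\Sigma_T=(\Tr T_k^*T_l)$ be its Gram matrix.
For two families, the matrix $M=(\Tr T_kT'_l)$ satisfies
\begin{equation}\label{eq:gram}
 \|M\|^2\le\|\Sigma_T\|\,\|\Sigma_{T'}\|,\qquad
 \hs M^2\le\hs{\Sigma_T}\hs{\Sigma_{T'}} .
\end{equation}
Multiplying a family on either side by a fixed unitary does not change its Gram
matrix. Moreover,
\begin{equation}\label{eq:sumB}
 \sum_k\hs{ZA_k}^2\le B\hs Z^2\qquad\text{for every matrix }Z .
\end{equation}

\emph{The matrix $M^{11}$.} It is $-s^2$ times an average of matrices
$(\Tr A_lUA_kU')$ with fixed unitaries $U,U'$. Apply \eqref{eq:gram}.

\emph{The matrices $M^{21}$ and $M^{12}$.} We have
$\partial_l\Phi=\ii s\Tr(A_le^{\ii sY})$. By \eqref{eq:D2}, $M^{21}$ is
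$-\ii s^3/2$ times an average of matrices $(\Tr A_lUT_kU')$. Here $U,U'$ are fixed
unitaries and $T_k=A_kU_kA_k$, with $U_k$ unitary. Since
$|\Tr ZT_k|^2\le w_k\hs{ZA_k}^2$, for every index set $I$ we have
\[
 \sum_{k\in I}|\Tr ZT_k|^2\le B\hs Z^2\max_{k\in I}w_k .
\]
Thus $\|\Sigma_T\|\le Bv$. Taking $Z=T_l^*$ and $I=\{k:w_k\le w_l\}$ gives
\[
 \hs{\Sigma_T}^2\le2B\sum_lw_l\hs{T_l}^2\le2B\rho^2V .
\]
Apply \eqref{eq:gram} again. The matrix $M^{12}$ is treated in the same way.

\emph{The matrix $M^{22}$.} With $Y_\theta=Y+\theta P$, Taylor's formula gives
\[
 \cR_P\Phi(Y)=-s^2\int_0^1\!\!\int_0^1(1-\theta)
 \Tr\big(Pe^{\ii usY_\theta}Pe^{\ii(1-u)sY_\theta}\big)\,du\,d\theta .
\]
Apply $\cR_Q$, using the product rule
\[
 \cR_Q(\Psi_1\Psi_2)=(\cR_Q\Psi_1)\Psi_2+\Psi_1(\cR_Q\Psi_2)+(\cD_Q\Psi_1)(\cD_Q\Psi_2).
\]
By \eqref{eq:D1} and \eqref{eq:D2}, the resulting traces have the forms
\[
 \Tr(A_kUA_l\,W\,A_lU'A_k\,W')\qquad\text{and}\qquad
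 \Tr(A_kUA_l\,W\,A_kU'A_l\,W').
\]
All four of $U,U',W,W'$ are unitary. The first two are exponentials of $Y_\theta$,
so they do not depend on $l$. By Cauchy--Schwarz, $|M^{22}_{kl}|$ is at most $s^4$
times an average of $\hs{A_kUA_l}^2$ over unitaries $U$, and the averaging measure
does not depend on $l$. By \eqref{eq:sumB},
\[
 \sum_l|M^{22}_{kl}|\le s^4Bw_k,\qquad |M^{22}_{kl}|\le s^4\rho^2w_k .
\]
Exchanging the roles of $P$ and $Q$ gives $\sum_k|M^{22}_{kl}|\le s^4Bw_l$. Schur's
test yields $\|M^{22}\|\le s^4Bv$, and the last display yields
$\hs{M^{22}}^2\le s^8B\rho^2V$.
\end{proof}

\subsection{Normal approximation}
Proposition \ref{pro:stein} is a discrete counterpart of the inequality in
\cite{C09}, which already gives a bound like Theorem \ref{thm:BE} for Gaussian
inputs. We use Stein's method with resampled coordinates, as in
\cite{C08,LRP,ERTZ}, and the monotonicity argument of Shao and Zhang \cite{SZ}.
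We must keep the cancellation in the operator norm of $\cH^F$, and we must not lose
a factor from the largest input.

\begin{proof}[Proof of Proposition \ref{pro:stein}]
We may assume that $\E F=0$ and $\E F^2=1$. Let $\xi',\xi''$ be independent copies of
$\xi$. Abbreviate
\[
 \sD'_k=\sD_k^{\xi'},\quad \sD''_l=\sD_l^{\xi''},\quad
 \omega_k=\omega(\xi_k,\xi'_k),\quad\tilde\omega_l=\omega(\xi_l,\xi''_l),\quad
 \cH^F=\cH^F(\xi,\xi',\xi'').
\]
We use two elementary facts.

First, the set $\cG=\{u:h(u)^4\le2\mu\}$ has probability at least $1/2$ under the law
of each $\xi_l$. For every value of $\xi_l$, the mean of $(\sD''_lU)^2$ over $\xi_l''$
is at least the variance of $U$ in its $l$-th argument. So the Efron--Stein
inequality gives
\begin{equation}\label{eq:ES}
 \Var U(\xi)\le2\sum_l\E\big[\one_\cG(\xi_l)(\sD_l''U)^2\big].
\end{equation}
On the event $\xi_l\in\cG$ we have $\tilde\omega_l\le Ch(\xi_l'')$.

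Second, let $\varphi_l\ge0$ and $\sum_l\varphi_l(z_l)\le m$ for all $z$. Integrate
against the product of the laws of the $\xi_l$, each tilted by $h^4$. This gives
\begin{equation}\label{eq:tilt}
 \sum_l\E[h(\xi_l'')^4\varphi_l(\xi_l'')]\le\mu m .
\end{equation}
The same argument applies to a double sum $\sum_{k,l}\varphi_{kl}(y_k,z_l)$, with the
weight $h(\xi_k')^4h(\xi''_l)^4$ and the bound $\mu^2m$.

\emph{Step 1: second differences.} We claim that
\begin{equation}\label{eq:E2}
 \sum_{k\ne l}\E\big[\omega_k^2\tilde\omega_l^2(\sD'_k\sD''_lF)^2\big]\le C\beta^2 .
\end{equation}
Fix $k\ne l$, and take new copies of $\xi_k$ and $\xi_l$ conditioned to lie in $\cG$.
Then $\sD_k'\sD_l''F$ is a signed sum of four second differences that start at these
copies and end in $\{\xi_k,\xi_k'\}\times\{\xi_l,\xi_l''\}$. The four have the same
weighted second moment, and it is at most
$C\,\E[h(\xi_k')^4h(\xi_l'')^4(\cH^F_{kl})^2]$. Sum over $k,l$ using the double form
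of \eqref{eq:tilt}.

\emph{Step 2: first differences.} Put $p_k=\sD'_kF$. We claim that
\begin{equation}\label{eq:E1}
 \sum_k\E\,\omega_k^2p_k^2\le C(|e|_2^2+\beta^2),\qquad
 \sum_k\E p_k^4\le C(|e|_4^4+\alpha^2\beta^2).
\end{equation}
Write $p_k=F_k(\xi_k)-F_k(\xi_k')+\zeta$. The first part is controlled by (ii). Let
$\bar\E$ denote expectation given $(\xi_k,\xi_k')$. Then $\bar\E\zeta=0$, and
$\sD''_l\zeta=\omega_k\tilde\omega_l\cH^F_{kl}$ for $l\neq k$. Put
$s_k=\sum_{l\ne k}\bar\E[\tilde\omega_l^2(\sD_l''\zeta)^2]$. Every row of $\cH^F$ has
Euclidean norm at most $\alpha$. So \eqref{eq:ES} and \eqref{eq:tilt} give
\[
 \bar\E\zeta^2\le C\min\{s_k,\alpha^2\omega_k^2\}.
\]
Applied to $\zeta^2$, they give
\[
 \bar\E\zeta^4-(\bar\E\zeta^2)^2
 \le C\sum_{l\ne k}\bar\E\,\one_\cG(\xi_l)\big[\zeta^2(\sD''_l\zeta)^2+(\sD_l''\zeta)^4\big]
 \le C\alpha^2\omega_k^2(\bar\E\zeta^2+s_k).
\]
Hence $\bar\E\zeta^4\le C\alpha^2\omega_k^2s_k$. Since
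$\sum_k\E\,\omega_k^2s_k\le C\beta^2$ by \eqref{eq:E2}, the claim follows.

\emph{Step 3: inverting the generator.} Let $\E_k$ integrate out $\xi_k$. Let
$I\subset[K]$ contain each index independently with probability $\theta$, and put
$P_\theta F(x)=\E F(x_I,\xi_{I^c})$. Define
\[
 G=\int_0^1\theta^{-1}P_\theta F\,d\theta .
\]
The operator $P_\theta$ multiplies Hoeffding components of degree $j$ by $\theta^j$.
Therefore $\sum_k(G-\E_kG)=F$.

The difference $g_k=\sD_k'G$ is an average of copies of $p_k$ in which some
coordinates other than $k$ have been integrated out. By Jensen's inequality,
\eqref{eq:E1} holds for $g_k$ too. Let $E_I$ be the coordinate projection onto $I$.
Then
\[
 \cH^{P_\theta F}(x,y,z)=\E\big[E_I\,\cH^F((x_I,\xi_{I^c}),y,z)\,E_I\big].
\]
Since $\E|E_Iu|_2^2=\theta|u|_2^2$, this matrix has norm at most $\theta\alpha$. Hence
$\|\cH^G\|\le\alpha$.

\emph{Step 4: Stein's equation.} Fix $z\in\R$, and let $\phi$ be the bounded solution
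of
\[
 \phi'(w)-w\phi(w)=\one_{w\le z}-\mathbb P(\mathcal N(0,1)\le z).
\]
Then $|\phi'|\le1$, and $w\phi(w)$ is increasing and bounded by $1$ in absolute value
\cite[Lemma 2.3]{CGS}. Put $\chi(w)=w\phi(w)+\one_{w>z}$ and $F^k=F-p_k$. The
oscillation of $\phi'$ on an interval is at most the increment of $\chi$, so
\[
 |\phi(F)-\phi(F^k)-\phi'(F)p_k|\le p_k(\chi(F)-\chi(F^k)).
\]
Exchanging $\xi_k$ and $\xi_k'$ gives
$\E F\phi(F)=\frac12\sum_k\E\,g_k(\phi(F)-\phi(F^k))$. In the same way,
$\sum_k\E g_kp_k=2$. Define
\[
 \psi_k(g)=\sqrt{g^2+\alpha^2\omega_k^2}-\alpha\omega_k,\qquad
 U_1=\sum_k\E[g_kp_k|\xi],\qquad U_2=\sum_k\E[\psi_k(g_k)p_k|\xi].
\]
We have $|g_k|\le\alpha\omega_k+\psi_k(g_k)$. The right side is invariant under the
exchange, while $p_k$ changes sign. Hence $\E U_2=0$, and
\begin{align}
 |\E\phi'(F)-\E F\phi(F)|
 &\le\E|1-\tfrac12U_1|+\E\Big[\chi(F)\sum_k(\alpha\omega_k+\psi_k(g_k))p_k\Big]\notag\\
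 &\le\sqrt{\Var U_1}+2\sqrt{\Var U_2}+2\alpha\Big\|\sum_k\omega_kp_k\Big\|_{L^2}.
 \label{eq:stein}
\end{align}
The supremum of the left side over $z$ is $\dK(F)$. For $k\ne l$, two exchanges give
\[
 \E[\omega_k\omega_lp_kp_l]=\tfrac14\E[\omega_k\omega_l(\sD_k'\sD_l'F)^2].
\]
So the last term in \eqref{eq:stein} is at most $C\alpha(|e|_2+\beta)$, by
\eqref{eq:E2} and \eqref{eq:E1}.

\emph{Step 5: the two variances.} We use only that $\psi_k(0)=0$, $|\psi_k'|\le1$ and
$|\psi_k''|\le1/(\alpha\omega_k)$, and that $\psi_k$ depends only on $(\xi_k,\xi_k')$.
So the argument also covers $U_1$, where $\psi_k(g)=g$. Put
$U=\sum_k\psi_k(g_k)p_k$. By \eqref{eq:ES} and Jensen's inequality, it is enough to
bound $\sum_l\E[\one_\cG(\xi_l)(\sD_l''U)^2]$, with $\xi'$ held fixed in the
difference.

For $k\ne l$, replacing $\xi_l$ by $\xi_l''$ subtracts
$\omega_k\tilde\omega_l\cH^F_{kl}$ from $p_k$ and $\omega_k\tilde\omega_l\cH^G_{kl}$
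from $g_k$. Taylor's formula gives
$|\sD_l''U|\le|T^1_l|+|T^2_l|+T^3_l+T^4_l$, where
\begin{align*}
 T^1_l&=\sD_l''(\psi_l(g_l)p_l),\\
 T^2_l&=\tilde\omega_l\sum_k\omega_k\big(\psi_k(g_k)\cH^F_{kl}+\psi_k'(g_k)p_k\cH^G_{kl}\big),\\
 T^3_l&=\tilde\omega_l^2\,\alpha^{-1}\sum_k\omega_k|p_k|(\cH^G_{kl})^2,\\
 T^4_l&=\tilde\omega_l\sum_{k\ne l}|\cH^G_{kl}|\,\omega_k|\sD_k'\sD_l''F| .
\end{align*}
The first term satisfies $\sum_l\E(T^1_l)^2\le4\sum_l\E g_l^2p_l^2$.

The matrix $((\cH^G_{kl})^2)$ has row and column sums at most $\alpha^2$, so its norm
is at most $\alpha^2$. Thus, for every value of $\xi''$,
\[
 \sum_l\big[(T^2_l/\tilde\omega_l)^2+(T^3_l/\tilde\omega_l^2)^2\big]
 \le3\alpha^2\sum_k\omega_k^2(p_k^2+g_k^2).
\]
The $l$-th summand depends on $\xi''$ only through $\xi_l''$. So \eqref{eq:tilt},
applied given $(\xi,\xi')$, gives
\[
 \sum_l\E\,\one_\cG(\xi_l)\big[(T_l^2)^2+(T^3_l)^2\big]
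 \le C\alpha^2\sum_k\E\,\omega_k^2(p_k^2+g_k^2).
\]
Finally, Cauchy--Schwarz and \eqref{eq:E2} give
$\sum_l\E(T^4_l)^2\le C\alpha^2\beta^2$. By \eqref{eq:E1}, both variances are at most
$C(\alpha^2\beta^2+\alpha^2|e|_2^2+|e|_4^4)$. Insert this in \eqref{eq:stein}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Hypothesis (i) of Proposition \ref{pro:stein} holds for $W$ with $\alpha=Cv$ and
$\beta=C\sqrt V$. By \eqref{eq:lip}, $|F_k''|\le w_k$, and $\E F_k'(x_k)=u_k$. So (ii)
holds with $e_k=C(|u_k|+w_k)$. It remains to note that $|w|_2\le\sqrt V$ and
$|w|_4^2\le v\sqrt V$.
\end{proof}

\section{Proof of Theorem \ref{thm:cov} and the corollaries}\label{sec:cov}

\subsection{The covariance}
We need Lindeberg's comparison in operator norm. Brailovskaya and van Handel
\cite{BvH} prove comparisons of this kind for bounded summands. We give a direct
proof of the version that we use.

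\begin{lemma}\label{lem:lind}
Let $\cB_{k1},\cB_{k2}$, $k\le K$, be Hermitian operators on a finite dimensional
space, with $\|\cB_{kj}\|\le\rho'$ and $\|\sum_{k,j}\cB_{kj}^2\|\le B'$. Let
$\pi,\pi'$ be centered laws on $\R^2$ whose third absolute moments are at most $\mu$
and whose second moments differ by at most $\delta$. Then the means of
$\exp(\ii\sum_{k,j}\xi_{kj}\cB_{kj})$ under $\pi^{\otimes K}$ and $\pi'^{\otimes K}$
differ in norm by at most $C_\mu B'(\rho'+\delta)$.
\end{lemma}

\begin{proof}
Call the exponential $\Psi(\xi)=e^{\ii Y}$, and let the $\xi_k$ be i.i.d.\ with law
$(1-\theta)\pi+\theta\pi'$. Then
\[
 \frac d{d\theta}\E\Psi(\xi)=\sum_k\E\int\Psi(\xi^{k,u})\,(\pi'-\pi)(du).
\]
The inner integral does not depend on $\xi_k$. So we may insert the indicator of
$|\xi_k|^3\le2\mu$, divided by its probability, which is at least $1/2$. Put
$P=\sum_j(u_j-\xi_{kj})\cB_{kj}$ and expand $e^{\ii(Y+P)}$ to second order in $P$. As
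in \eqref{eq:D2}, the remainder is an integral of products $UPU'PU''PU'''$ of
unitaries and $P$, with $U$ and $U'''$ exponentials of $Y$.

The measure $\pi'-\pi$ annihilates affine functions of $u$. Test the $k$-th term
against unit vectors $\mathbf e,\mathbf e'$. It is then bounded by
$C_\mu(\delta+\rho')$ times the expectation of an average of
\[
 \sum_j\big(|\cB_{kj}U\mathbf e|^2+|\cB_{kj}U\mathbf e'|^2\big),
\]
over exponentials $U$ of $Y$ that do not depend on $k$. The sum of these expressions
over $k$ is at most $2B'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
By Lemma \ref{lem:red}(i), we may assume that $f''$ and $g''$ are trigonometric
polynomials. First let $(x_k,y_k)$ be i.i.d.\ bounded centered pairs with law $\pi$.
Build $\eta_f$ from $x$ and $\eta_g$ from $y$. The argument for \eqref{eq:quad},
applied to the single index $k$, gives
\begin{equation}\label{eq:haj}
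 \E[\eta_f|x_k]=\tfrac12q_{kk}(f)(x_k^2-\E x_k^2)+O(\rho\bar w_k).
\end{equation}
Summing over $k$ gives the last formula of the theorem for bounded inputs. Lemma
\ref{lem:red}(ii) extends it to general inputs.

Let $\pi_0$ be the product of the marginals of $\pi$, and put $\lambda=\pi-\pi_0$ and
$\pi_\theta=\pi_0+\theta\lambda$. The polynomial
$\varphi(\theta)=\int\eta_f\eta_g\,d\pi_\theta^{\otimes K}$ satisfies $\varphi(0)=0$,
and $\varphi(1)$ is the covariance. By \eqref{eq:haj},
\[
 \varphi'(0)=\tfrac14\Cov(x_1^2,y_1^2)\sum_kq_{kk}(f)q_{kk}(g)+O(\rho).
\]

The second derivative is a sum over $k\ne l$ of integrals in which the coordinates $k$
and $l$ carry the measure $\lambda$. This measure annihilates functions of $x_k$ alone
and functions of $y_k$ alone. So we may replace $\eta_f$ and $\eta_g$ by their second
differences in the coordinates $k,l$, taken from a base point
$(\bar x,\bar y)\sim\pi_\theta^{\otimes K}$. Apply Proposition \ref{pro:diff} for each
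fixed value of the integration variables. Only $M^{11}$ contributes more than
$O(\sqrt\rho)$. Since $\int(x-\bar x_k)(y-\bar y_k)\,\lambda(dx,dy)=\E x_1y_1$, we get
\[
 \varphi''(\theta)=(\E x_1y_1)^2\,T_\theta+O(\sqrt\rho),\qquad
 T_\theta=\frac1V\,\E\sum_{k\ne l}
 \partial_k\partial_l\Phi_f(\bar X)\,\partial_k\partial_l\Phi_g(\bar Y).
\]
Here $\bar X=\sum\bar x_kA_k$ and $\bar Y=\sum\bar y_kA_k$. As $\rho\to0$, the
covariance equals
\begin{equation}\label{eq:covform}
 \tfrac14\Cov(x_1^2,y_1^2)\sum_kq_{kk}(f)q_{kk}(g)
 +(\E x_1y_1)^2\int_0^1(1-\theta)T_\theta\,d\theta+o(1).
\end{equation}

We now show that $T_\theta$ and $q$ are universal. Put
$\mathcal S=\sum_kA_k\otimes A_k$, so that $\hs{\mathcal S}^2=V$. By \eqref{eq:duh},
the sum in $T_\theta$, with its diagonal included, is an integral of terms
\[
 \Tr\big[\mathcal S\,(e^{\ii s_1\bar X}\otimes e^{\ii s_3\bar Y})\,\mathcal S\,
 (e^{\ii s_2\bar X}\otimes e^{\ii s_4\bar Y})\big]
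\]
with bounded $s_i$. Such a term is
$\langle\mathcal S,\exp(\ii\sum_k(\bar x_k\cB_{k1}+\bar y_k\cB_{k2}))\mathcal S\rangle$
in the Hilbert--Schmidt inner product, where
\[
 \cB_{k1}Z=s_1(A_k\otimes I)Z+s_2Z(A_k\otimes I),\qquad
 \cB_{k2}Z=s_3(I\otimes A_k)Z+s_4Z(I\otimes A_k).
\]
Lemma \ref{lem:lind} applies with $\rho'=C\rho$ and $B'=C$. The diagonal terms have
the same form with $A_k\otimes A_k$ in place of $\mathcal S$, and
$\sum_k\hs{A_k\otimes A_k}^2=V$. So $T_\theta$ is bounded, and it changes by
$O(\rho+\delta)$ when $\pi$ is replaced by a centered law whose second moments are
within $\delta$. The constant depends on the laws only through their third absolute
moments.

Similarly, the matrix $\sqrt V q$ is an integral of matrices
$(\langle A_k,\mathcal TA_l\rangle)_{k,l}$, where $\mathcal T$ is the mean of the map
$Z\mapsto e^{\ii s_1X}Ze^{\ii s_2X}$. Such a matrix has Hilbert--Schmidt norm at most
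$\|\mathcal T\|\sqrt V$. So $q$ changes by $O(\rho+\delta)$ in $\ell^2$.

Finally, apply Lemma \ref{lem:red}(ii) to $(a(s),a(t))$ and to its Gaussian
counterpart, and subtract the two versions of \eqref{eq:covform}. Let $n\to\infty$ and
then remove the truncation. For a centered Gaussian pair,
$\Cov(x^2,y^2)=2(\E xy)^2$, so the stated formula follows.
\end{proof}

\subsection{The corollaries}
Both corollaries use the same lower bound. Let $F_k(u)=\E\Phi_f(X^{k,u})$, and let
$\operatorname{dist}$ be the distance in $L^2$ from the span of $1$ and $x_k$. Take
three independent copies $u_1,u_2,u_3$ of $x_k$. Andr\'eief's identity gives
\[
 6\operatorname{dist}(F_k(x_k))^2=\E\det\big[1,u_i,F_k(u_i)\big]_{i\le3}^2 .
\]
The determinant is the Vandermonde determinant times a second divided difference of
$F_k$. Suppose that $F_k''\ge bw_k$ for all $k$, with $b>0$. Comparing with $u^2$, we
obtain
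\begin{equation}\label{eq:lower}
 \Var\Phi_f(X)\ge\sum_k\Var F_k(x_k)\ge\tfrac14b^2\operatorname{dist}(x_1^2)^2\,V .
\end{equation}
The distance is positive unless the inputs are two-valued.

\begin{proof}[Proof of Corollary \ref{cor:even}]
Let $f(\lambda)=\lambda^p$. A path contributing to $\E(X^{p-1})_{ij}$ has at most
$(p-2)/2$ distinct labels. The count in Lemma \ref{lem:mom} gives
$|\E(X^{p-1})_{ij}|\le CD^{-1/2}$, and hence $|c_k|\le Cw_k$. By Theorem
\ref{thm:main}(a), $\Var\Tr X^p\le CV$.

For the lower bound we use
\[
 \frac{\lambda^{p-1}-\lambda'^{\,p-1}}{\lambda-\lambda'}\ge\frac{\lambda^{p-2}+\lambda'^{\,p-2}}2 .
\]
With $Y=X^{k,u}$, the divided difference formula and Jensen's inequality give
\[
 F_k''(u)\ge p\,\E\Tr(Y^{p-2}A_k^2)\ge p\,w_k\big(\E\Tr(Y^2A_k^2)/w_k\big)^{(p-2)/2}.
\]
The matrices $\E Y^2$ and $A_k^2$ have nonnegative entries, and
$\E(Y^2)_{ii}\ge c_0-B/D$. So $F_k''\ge bw_k$ for large $n$, and \eqref{eq:lower}
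applies.

Under \eqref{eq:L}, apply Theorem \ref{thm:main}(b) along subsequences, with
$\gamma_k=c_k/\sqrt V$. Every limit is a nondegenerate Gaussian law, so
$\dK(\Tr X^p)\to0$.

If \eqref{eq:L} fails, pass to a subsequence on which $\bar w_1$ has a positive limit.
For $p=2$ we have $\Tr X^2=\sum w_kx_k^2$. Every limit law then contains a positive
multiple of $x_1^2$ as an independent summand. For Gaussian inputs and any even $p$,
we have $c=0$ and $q_{11}\ge b\bar w_1$. Diagonalizing $q^\infty$ shows that the limit
contains a nonzero multiple of a $\chi_1^2$ variable as an independent summand. In
both cases the limit is not Gaussian, by Cram\'er's decomposition theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Lemma \ref{lem:lind} gives $\|\E e^{\ii sX}-\E e^{\ii sX^G}\|\le C|s|^3\rho$.
Integrating against $\nu$, we get $\|\E f'(X)-\E f'(X^G)\|\le C\rho$. The trace norm of
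$A_k$ is at most $m_k/\sqrt D$. Hence $|c_k-c_k^G|\le Cw_k$.

(a) For even $f$ we have $c_k^G=0$. Theorem \ref{thm:BE} with $\gamma=0$ gives the
first bound, since $v\sqrt V=\bar w_1V$. Theorem \ref{thm:main}(a) gives
$\Var\Tr f(X)\le CV$. If $f''\ge b>0$, then $F_k''\ge bw_k$ by the divided difference
formula, and \eqref{eq:lower} gives the matching lower bound.

(b) The law of $X^G$ is invariant under conjugation by diagonal sign matrices, so
$\E f'(X^G)$ is diagonal. Thus $|u_k|\le C/N$ for the off-diagonal inputs. By
permutation symmetry, $u_k=0$ for the diagonal inputs. Since $v\le2/N$ and $V\le2$,
Theorem \ref{thm:BE} gives the result.
\end{proof}

\end{document}
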